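# A Short Analysis of a Full-Newton Step Infeasible Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the iteration bound for Kheirfam's full-Newton step infeasible interior-point method for linear optimization. As usual, the starting point is assumed to dominate some optimal solution. The proof never estimates the norm of the search direction. It uses one inequality between feasible points of two perturbed problems, which yields both positivity and proximity of the new iterate. Let $L$ be the logarithm of the required error reduction. For every update parameter $0<\theta\le 1/(10n)$, an $\epsilon$-solution is reached within $\lceil L/\theta\rceil+1$ iterations, and within $L/\theta$ iterations if $L\ge4$. The choice $\theta=1/(10\sqrt2\,n)$ gives Kheirfam's theorem, with an additive correction for small $L$ that an example shows to be necessary.

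**Key words:** *linear optimization, infeasible interior-point methods, full-Newton step, polynomial complexity*

**Mathematics Subject Classification:** *90C51*

## 1 Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) start from a positive point and reduce the residuals and the duality gap together. Kojima, Megiddo and Mizuno [4] proved global convergence of such a method, and Zhang [13] and Mizuno [6] obtained polynomial bounds. A textbook account is given in [10, Chapter 6].

Roos [7] designed an IIPM that takes only full Newton steps, and later showed that its centering steps can be dropped [8]. Darvay [1] generated search directions by transforming the centering equation before linearizing it. Combining these ideas, Kheirfam [2] obtained a method with one step per iteration and the iteration bound
$$10\sqrt2\,n\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}. \tag{1.1}$$
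Here $\xi$ bounds the entries of an optimal pair $(x^*,s^*)$, and $r_b^0,r_c^0$ are the initial residuals.

The proof in [2] follows [8], which is the simplest earlier analysis of this kind that we know. Its central task is to bound $\|d_x\|^2+\|d_s\|^2$, where $d_x,d_s$ are the scaled directions. A geometric lemma bounds this quantity by means of the intersection point of two affine spaces. A second lemma bounds the norm of that point in terms of $\|x\|_1+\|s\|_1$, and a third argument bounds $\|x\|_1+\|s\|_1$. The result is substituted into separate lemmas on positivity and proximity, and the parameters are checked numerically. The later paper [3] takes the same route. The recent unified analysis of Lee and Yun [5] also decomposes the direction and bounds its norm.

We show that no such bound is needed. Along the step, the vector of products $x_is_i/\mu$ falls short of a linear interpolant by a *nonnegative* vector, so only the sum of the entries of this vector has to be estimated. The sum involves the direction only through $\Delta x^T\Delta s$, and a lower bound for this number follows just from feasibility of the two ends of a step. The analysis thereby reduces to two short lemmas. They cover every $0<\theta\le1/(10n)$, and in particular the value $1/(10\sqrt2\,n)$ used in [2]. For that value we obtain (1.1) as it stands when the logarithm is at least $4$. Otherwise we round (1.1) up and add one iteration, which cannot be avoided in general (Remark 4.4).

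Several ingredients are borrowed. Comparing an iterate with a dominated optimal solution by orthogonality is standard [6, 10, 13], and it is how $\|x\|_1+\|s\|_1$ is bounded in [7, 8]. The auxiliary function in Lemma 4.1 is akin to the expression paired with the infeasibility variable in the self-dual embedding of Ye, Todd and Mizuno [11]. Identity (3.4) appears in [2]. Inequality (3.3), and the idea of proving positivity by following the products along the step, are familiar from feasible methods [9]. Our contribution is to use the two-point inequality of Lemma 4.1 in place of the estimate of the direction.

Section 2 fixes the notation, and Section 3 states the algorithm. Subsections 4.1 and 4.2 contain the two lemmas, and Subsection 4.3 counts the iterations. Section 5 concludes.

## 2 Preliminaries

Let $A\in R^{m\times n}$ have rank $m$, and let $b\in R^m$ and $c\in R^n$. We study the pair
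$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$
Products, quotients, square roots and inequalities of vectors are componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm.

As in [2], we assume throughout that there are an optimal triple $(x^*,y^*,s^*)$ and a given $\xi>0$ with $\|(x^*;s^*)\|_\infty\le\xi$. Thus
$$0\le x^*\le\xi e,\qquad 0\le s^*\le\xi e,\qquad (x^*)^Ts^*=0. \tag{2.1}$$

The residuals of a triple $(x,y,s)$ are $r_b:=b-Ax$ and $r_c:=c-A^Ty-s$. A triple with $x,s\ge0$ is an *$\epsilon$-solution* if $\max\{x^Ts,\|r_b\|,\|r_c\|\}\le\epsilon$. The starting point is $(\xi e,0,\xi e)$, with residuals
$$r_b^0=b-\xi Ae,\qquad r_c^0=c-\xi e.$$
For $0\le\nu\le1$, we call $(x,y,s)$ *$\nu$-feasible* if
$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s\ge0, \tag{2.2}$$
and *strictly $\nu$-feasible* if also $x,s>0$. These are the constraints of the perturbed problems $(P_\nu)$ and $(D_\nu)$ of [2, 7]. The starting point is strictly $1$-feasible, and $(x^*,y^*,s^*)$ is $0$-feasible.

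## 3 The Search Direction and the Algorithm

For a strictly $\nu$-feasible triple with $\nu>0$, put
$$\mu:=\nu\xi^2,\qquad v:=\sqrt{\frac{xs}{\mu}},\qquad p:=e-v^2,\qquad \delta(v):=\|p\|.$$
The proximity measure $\delta$ is the one used in [2, 12]. Kheirfam linearizes $\psi(xs/\mu)=\psi(e)$ with $\psi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$. This leads to the following system, which we take as the definition of the search direction:
$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\mu vp. \tag{3.1}$$
It has a unique solution, since eliminating $\Delta x$ and $\Delta s$ leaves a system for $\Delta y$ with the positive definite matrix $A\,\mathrm{diag}(x/s)A^T$.

The scaled directions $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ satisfy
$$d_x+d_s=p,\qquad \mu\, d_xd_s=\Delta x\Delta s. \tag{3.2}$$
Since $(d_x-d_s)^2\ge0$, we have
$$d_xd_s\le\frac{p^2}{4}. \tag{3.3}$$
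Also, $e-v=p/(e+v)$ gives
$$vp=p-\frac{p^2}{e+v}. \tag{3.4}$$

The method is shown in Figure 1.

> **Input:** accuracy $\epsilon>0$; update parameter $\theta\in(0,1)$; bound $\xi$.
>
> Set $(x,y,s):=(\xi e,0,\xi e)$, $\nu:=1$, $\mu:=\xi^2$.
>
> **while** $\max\{x^Ts,\|r_b\|,\|r_c\|\}>\epsilon$ **do**
>
> 1. solve (3.1);
> 2. set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$;
> 3. set $\nu:=(1-\theta)\nu$ and $\mu:=(1-\theta)\mu$.

*Figure 1: The algorithm.*

The iterates are those of [2]. The stopping test printed there has $n\mu$ in place of $x^Ts$. Theorem 4.3 treats both tests.

## 4 Analysis of the Algorithm

### 4.1 Lower bound for the inner product of the displacements

In a feasible method the primal and dual displacements are orthogonal. The first lemma limits how negative their inner product can be when $\nu$ decreases. It makes no reference to the search direction.

**Lemma 4.1.** *Let $(x,y,s)$ be $\nu$-feasible and $(x',y',s')$ be $\nu'$-feasible, where $0<\nu'\le\nu\le1$. Then*
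$$-(x'-x)^T(s'-s)\le(\nu-\nu')\Big(n\xi^2+\frac{x'^Ts'}{\nu'}\Big).$$

*Proof.* Put $g:=\xi e-x^*\ge0$ and $h:=\xi e-s^*\ge0$, so that $r_b^0=-Ag$ and $r_c^0=A^Ty^*-h$. To each $\nu$-feasible triple attach the number
$$\phi:=h^Tx+g^Ts+(1-\nu)g^Th\ge0.$$
By (2.2), the vector $x'-x-(\nu'-\nu)g$ lies in the null space of $A$, and $s'-s-(\nu'-\nu)h$ lies in the row space of $A$. Their inner product is zero, and expanding it gives
$$(x'-x)^T(s'-s)=(\nu'-\nu)(\phi'-\phi). \tag{4.1}$$

This identity holds for all $\nu,\nu'\in[0,1]$. We may therefore replace $(x,y,s)$ by the $0$-feasible triple $(x^*,y^*,s^*)$, whose number is $(x^*+g)^T(s^*+h)=n\xi^2$ by (2.1). We obtain
$$\nu'(\phi'-n\xi^2)=(x'-x^*)^T(s'-s^*)\le x'^Ts'.$$
Hence $\phi'-\phi\le\phi'\le n\xi^2+x'^Ts'/\nu'$, and the claim follows from (4.1). □

### 4.2 Upper bound for $\delta(v_+)$

A subscript $+$ marks the quantities after one iteration. In particular, $\nu_+=(1-\theta)\nu$ and $v_+^2=x_+s_+/((1-\theta)\mu)$.

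**Lemma 4.2.** *Let $0<\theta\le1/(10n)$ and $0<\nu\le 1$, and let $(x,y,s)$ be strictly $\nu$-feasible with $\delta(v)\le\frac12$. Then $(x_+,y_+,s_+)$ is strictly $\nu_+$-feasible, $x_+s_+\le\mu e$, and $\delta(v_+)\le\frac12$.*

*Proof.* Let $\alpha$ be the largest number in $(0,1]$ for which
$$(x',y',s'):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$$
has $x',s'\ge0$. By (3.1), this triple is $\nu'$-feasible for $\nu'=(1-\alpha\theta)\nu$. By (3.2) and (3.4),
$$\frac{x's'}{\mu}=v^2+\alpha vp+\alpha^2d_xd_s=e-(1-\alpha)p-w,\qquad w:=\frac{\alpha p^2}{e+v}-\alpha^2d_xd_s. \tag{4.2}$$

Since $|p_i|\le\frac12$, we certainly have $\frac12\le v_i\le3$ for all $i$. So (3.3) gives $w\ge0$, and then (4.2) gives $x'^Ts'\le\frac32n\mu$. Dividing the inequality of Lemma 4.1 by $\mu=\nu\xi^2$, we find
$$-\alpha^2d_x^Td_s\le\alpha\theta\Big(n+\frac{3n}{2(1-\alpha\theta)}\Big)\le\frac1{10}+\frac16.$$
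As $w$ is nonnegative, it follows that
$$\|w\|\le e^Tw\le\frac23\|p\|^2-\alpha^2d_x^Td_s\le\frac16+\frac1{10}+\frac16=\frac{13}{30}.$$

By (4.2), each entry of $x's'/\mu$ is now at least $1-\frac12-\frac{13}{30}>0$. Thus $x',s'>0$, and the maximality of $\alpha$ forces $\alpha=1$. The new iterate is therefore strictly $\nu_+$-feasible, and $x_+s_+=\mu(e-w)\le\mu e$. Finally, using $w\ge0$ once more,
$$\delta(v_+)^2=\frac{\|w-\theta e\|^2}{(1-\theta)^2}\le\frac{\|w\|^2+n\theta^2}{(1-\theta)^2}\le\frac{13^2+3^2}{27^2}<\frac14.\qquad\square$$

### 4.3 Complexity analysis

Put
$$M:=\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\},\qquad L:=\log\frac M\epsilon.$$
If $\epsilon\ge M$, the starting point is already an $\epsilon$-solution.

**Theorem 4.3.** *Suppose that $(P)$ and $(D)$ have optimal solutions with $\|(x^*;s^*)\|_\infty\le\xi$. Let $0<\theta\le1/(10n)$ and $0<\epsilon<M$. Then the algorithm is well defined and returns an $\epsilon$-solution within $\lceil L/\theta\rceil+1$ iterations. If $L\ge4$, it does so within $L/\theta$ iterations, which is the bound (1.1) when $\theta=1/(10\sqrt2\,n)$.*

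*With $n\mu$ in place of $x^Ts$ in the stopping test, the algorithm stops within $\lceil L/\theta\rceil$ iterations, at a point with $\|r_b\|,\|r_c\|\le\epsilon$ and $x^Ts\le\epsilon/(1-\theta)$.*

*Proof.* Initially $\delta(v)=0$, so by induction Lemma 4.2 applies at every iteration. After $k\ge1$ iterations we therefore have
$$\max\{n\mu,\|r_b\|,\|r_c\|\}=(1-\theta)^kM,\qquad x^Ts\le\frac{n\mu}{1-\theta}. \tag{4.3}$$
Let $K:=\lceil L/\theta-L/2\rceil$. Comparing power series gives $-\log(1-\theta)\ge\theta/(1-\theta/2)$, so $(1-\theta)^KM\le\epsilon$. By (4.3), the test with $n\mu$ is met by iteration $K\le\lceil L/\theta\rceil$, with the stated accuracy, and the test with $x^Ts$ is met by iteration $K+1$. If $L\ge4$, then $K+1<L/\theta-L/2+2\le L/\theta$. □

**Remark 4.4.** The additional iteration cannot be dropped for all $\epsilon$. Take $A=I$, $b=c=e$, $\xi=1$ and $\epsilon=n\exp(-\theta)$. Then $x^*=e$, $s^*=0$, $r_b^0=r_c^0=0$ and $L/\theta=1$. The first search direction is zero, so after one iteration
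$$n\mu=(1-\theta)n\le\epsilon<n=x^Ts.$$
Hence $\lceil L/\theta\rceil+1=2$ iterations are needed, and the test with $n\mu$ stops one iteration early. Theorem 4.5 of [2] has to be read with this small correction.

## 5 Conclusions

We have derived the complexity of Kheirfam's method from the orthogonality identity (4.1) and the sign of the vector $w$ in (4.2). The proof needs no decomposition of the search direction, no bound on its norm, and no existence result for the perturbed central paths. It also allows an update parameter $\sqrt2$ times as large as the one in [2]. Since Lemma 4.1 does not depend on the direction, it may shorten the analysis of other full-Newton step IIPMs as well.
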